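# The Value of Moment Information for Extreme-Case Distorted Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who knows the first $n$ moments of a demand or a loss can only bracket its distorted utility, and finding the bracket is a nonconvex problem. We solve this problem globally, to leading order in $n$, for utilities and distortions that may have kinks and need be neither convex nor concave. The answer is a closed formula governed by the Christoffel function of the moments. Per unit of curvature, a kink widens the bracket as much as a stop-loss payoff does. Smooth curvature of the distortion widens it exactly one third as much, and smooth curvature of the utility is negligible. For bounded and normal risks, among others, the worst-case distribution separates into two phases: a lattice of scenarios with the spacing of Gauss quadrature, and a diffuse part that follows the true density. We also obtain the sharp premium for distortions with atoms. For smooth criteria on a bounded range, suitably transformed power moments come within a factor of four of the best possible $n$ statistics.

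## 1. Introduction

A planner who sets an inventory level, a capacity or a contract term often knows some moments of the uncertain quantity and little else. Suppose the criterion is a distorted utility (DU), which averages a utility $U$ over quantile levels with weights given by a distortion $\varphi$. The moments then confine the criterion to an interval with endpoints

$$
\operatorname*{inf\ or\ sup}_{Q\in\mathcal P_n}\ M_{U,\varphi}(Q):=\int_0^1U\big(F_Q^{-1}(u)\big)\,d\varphi(u),\tag{1}
$$

where $\mathcal P_n$ is the set of laws that share the first $n$ moments of the true law $P$.

Li, Peng, Shao and Teo (2026) pose (1) for general pairs $(U,\varphi)$. They derive necessary conditions for local optimality with any number of moments, and they solve examples with two. They also raise two questions that local conditions cannot settle. How does the worth of moment information depend on where the criterion puts its weight? When is the extreme-case distribution a set of isolated scenarios, and when is it diffuse?

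We answer both questions for large $n$. Let $F$ and $f$ be the distribution function and density of $P$. Let $\delta_n(x)$ be the width of the classical $n$-moment bounds on $\mathbb E(X-x)_+$. The main theorem gives both endpoints of (1), and in particular

$$
\sup_{\mathcal P_n}M_{U,\varphi}-\inf_{\mathcal P_n}M_{U,\varphi}
=\frac13\int\big|U'\varphi''(F)\big|\,\delta_n\,dP+\sum_t|J_t|\,\delta_n(t)+o\big(\|\delta_n\|_\infty\big),
\qquad \delta_n\sim\frac{\lambda_n^2}{8f}.\tag{2}
$$

Here $J_t$ is the jump of $U'\varphi'(F)$ at $t$, and $\lambda_n$ is the Christoffel function, an explicit rational function of $x$ and the moments. The constants do not depend on $P$, and $U''$ does not appear.

**Literature review.** With two moments, Scarf (1958) solved the stop-loss case. Li (2018), Shao and Zhang (2023), Pesenti et al. (2025) and Cai et al. (2025) treat distortion risk measures, reducing nonconvex distortions to their envelopes. That reduction cannot survive many moments, because the bounds approach $M_{U,\varphi}(P)$, which depends on $\varphi$ itself. Cornilly et al. (2018) allow higher moments for coherent distortions, and Gao et al. (2026) develop a convex variational theory of worst-case risk.

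For general $n$, the Chebyshev–Markov–Stieltjes inequalities bound a single probability (Akhiezer 1965), and semidefinite programming bounds expected payoffs (Bertsimas and Popescu 2002). The decay of such linear bounds is a question of one-sided polynomial approximation (Freud 1955, Motornyi and Motornaya 2005). The constants $1/12$ and $1/24$ in Proposition 1 are those of its translation-invariant analogue (Hörmander 1954, Littmann 2006). On a bounded interval, the Wasserstein estimate of Kong and Valiant (2017) gives a width $O(1/n)$ for (1), whereas (2) shows that the order is $n^{-2}$. We know of no earlier asymptotic solution of (1) for a curved distortion.

Our local analysis rests on bulk universality for orthogonal polynomials (Lubinsky 2009), in the general form of Eichinger et al. (2021). Lemma A.1 is a version of their theorem, and its proof follows their idea of rescaling transfer matrices.

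| Reference | Distortion | Utility | Moments | Result |
|---|---|---|---|---|
| Chebyshev–Markov–Stieltjes | one percentile | identity | $n$ | exact bounds |
| Bertsimas and Popescu (2002) | identity | option payoff | $n$ | semidefinite program |
| Shao and Zhang (2023), Pesenti et al. (2025) | general | identity | 2 | exact values |
| Li et al. (2026) | general | nonsmooth | $n$ | necessary conditions |
| This paper | curved, kinked or atomic | curved or kinked | $n\to\infty$ | global values and optimizer shape |

*Table 1. Results on problem (1).*

**Contributions.** There are three.

(1) *Global values.* Theorems 1 and 3 give the worst and best cases with sharp constants. The main step turns the best-case stop-loss bound into a sharp mean-square form of the Chebyshev–Markov–Stieltjes inequality. A gluing construction that preserves the moments exactly shows that the local bounds are attained together.

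(2) *Shape of the optimizers.* Theorem 2 shows that every asymptotically worst-case law is a lattice where $U'\varphi''(F)<0$ and is diffuse where $U'\varphi''(F)>0$. Kinks fix the position of the lattice.

(3) *Choice of information.* Proposition 2 bounds what any $n$ expectation constraints can achieve. It also identifies a change of variable whose power moments come within a factor of four of that bound.

Section 2 sets up the problem, Section 3 states the main results, Section 4 gives examples and an application, and Section 5 concludes. All proofs are in the appendices.

## 2. Problem Statement

For a law $Q$ on $\mathbb R$, let $F_Q$ be its distribution function and $F_Q^{-1}$ its lower quantile function. Write $a_\pm=\max(\pm a,0)$.

**Definition 1 (DU).** A distortion is a nondecreasing, right-continuous function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. For a utility $U:\mathbb R\to\mathbb R$, the DU $M=M_{U,\varphi}$ is the integral in (1).

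**Definition 2 (Ambiguity premiums).** Let $P$ have finite moments of all orders, and let $\mathcal P_n$ be the set of laws on $\mathbb R$ with the same first $n\ge2$ moments. The worst-case and best-case premiums are

$$
\Delta_n^+=\sup_{Q\in\mathcal P_n}M(Q)-M(P),\qquad \Delta_n^-=M(P)-\inf_{Q\in\mathcal P_n}M(Q).
$$

**Definition 3 (Stop-loss width).** For $Q\in\mathcal P_n$, put $L_Q(x)=\int(t-x)_+\,d(Q-P)(t)$. Define

$$
\delta_n(x)=\sup_{Q\in\mathcal P_n}L_Q(x)-\inf_{Q\in\mathcal P_n}L_Q(x),\qquad \varepsilon_n=\sup_x\delta_n(x).
$$

The function $L_Q$ vanishes at $\pm\infty$, has derivative $D_Q:=F_Q-F$, and satisfies $|L_Q|\le\delta_n$.

**Definition 4 (Resolution).** Let $P$ have density $f$ and orthonormal polynomials $p_0,p_1,\dots$, and let $m=\lfloor n/2\rfloor$. Put

$$
K_n(z)=\sum_{k=0}^m|p_k(z)|^2,\qquad \lambda_n(x)=\frac1{K_n(x)},\qquad h_n(x)=\frac{\lambda_n(x)}{f(x)}.
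$$

The Christoffel function $\lambda_n(x)$ bounds the mass that a law in $\mathcal P_n$ can place at $x$. The true law carries about that much mass on an interval of length $h_n(x)$. Both $\lambda_n$ and $\delta_n$ depend only on the known moments.

## 3. Main Results

**Assumption 1.** $P$ is determined by its moments. It is carried by an open interval $I$, possibly unbounded, on which it has a continuous positive density $f$.

**Assumption 2.** $U$ and $\varphi$ are Lipschitz. Their derivatives have bounded variation and no singular continuous part. The measure $dU'$ is carried by $I$. If $U'$ jumps at $t$, then $\varphi'$ does not jump at $F(t)$.

The utility need not be monotone. Write $U''$ and $\varphi''$ for the densities of the absolutely continuous parts of $dU'$ and $d\varphi'$. Call $t\in I$ a *utility kink* if $U'$ jumps at $t$, and a *distortion kink* if $\varphi'$ jumps at $F(t)$. The marginal weight $U'\varphi'(F)$ varies in three ways:

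$$
d\big(U'\varphi'(F)\big)=\varphi'(F)\,U''\,dx\;-\;W\,dP\;+\;\sum_t(\text{a jump }J_t\text{ at }t),\qquad W:=-U'\varphi''(F).\tag{3}
$$

Both $\int|W|\,dP$ and $\sum_t|J_t|$ are finite.

We begin with the stop-loss payoff, which sets the scale.

**Proposition 1 (Scarf bound with many moments).** Under Assumption 1, uniformly on compact subsets of $I$, we have $\lambda_n\to0$ and

$$
\sup_{Q\in\mathcal P_n}L_Q\sim\frac{\lambda_n^2}{24f},\qquad \inf_{Q\in\mathcal P_n}L_Q\sim-\frac{\lambda_n^2}{12f},\qquad \delta_n\sim\frac{\lambda_n^2}{8f}.
$$

Moreover, $\delta_n(x)\le\frac1\pi\int_0^\infty K_n(x+iy)^{-1}dy$ for every $n\ge2$ and every real $x$.

### 3.1. Extreme values under absolutely continuous distortions

Let $\|g\|$ denote the supremum of $|g|$ plus the total variation of $g$. The first estimate holds for every $n$.

**Lemma 1 (Uniform bound).** If $U$ and $\varphi$ are Lipschitz with derivatives of bounded variation, then $|M(Q)-M(P)|\le\|U'\|\,\|\varphi'\|\,\varepsilon_n$ for all $Q\in\mathcal P_n$.

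The main theorem identifies the premiums on this scale.

**Theorem 1 (Value of moment information).** Under Assumptions 1 and 2, as $n\to\infty$,

$$
\begin{aligned}
\Delta_n^+&=\frac13\int W_+\,\delta_n\,dP+\sum_t\frac{(J_t)_++2(J_t)_-}{3}\,\delta_n(t)+o(\varepsilon_n),\\
\Delta_n^-&=\frac13\int W_-\,\delta_n\,dP+\sum_t\frac{2(J_t)_++(J_t)_-}{3}\,\delta_n(t)+o(\varepsilon_n).
\end{aligned}\tag{4}
$$

If $U$ and $\varphi$ are piecewise linear with finitely many pieces, the errors are $o\big(\sum_t|J_t|\delta_n(t)\big)$.

Adding the two lines gives (2). The three terms of (3) therefore enter the width with weights $0$, $1/3$ and $1$.

The mechanism is as follows. Matching moments forces $D_Q$ to oscillate on the scale $h_n$. A smooth utility averages this oscillation out. A curved distortion responds to $D_Q^2$, which does not average out, and a kink responds to the phase of the oscillation at one point. The largest possible local mean of $D_Q^2$ turns out to be $\lambda_n^2/12$, that of a sawtooth.

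**Remark 1.** If $U'$ vanishes outside a compact subset of $I$, then for large $n$ the premiums do not depend on $\varphi$ near $0$ and $1$. In that case Theorem 1 also covers distortions with infinite slope at the endpoints, such as those of prospect theory.

### 3.2. Extreme-case distributions

Call $P$ *balanced* if $\varepsilon_n=O(\lambda_n(x)^2)$ uniformly on compact subsets of $I$. For a balanced law, every nonzero main term in (4) has exact order $\varepsilon_n$. Corollary 1 verifies this property for bounded and normal risks.

Given $Q_n\in\mathcal P_n$, its *magnification* at $x$ is the measure

$$
\nu_n^x(B)=Q_n\big(x+h_n(x)B\big)/\lambda_n(x).
$$

The *lattice* $\theta+\mathbb Z$ is the measure with a unit mass at each point of that set. Distances below refer to a metric for vague convergence.

**Theorem 2 (Phase separation).** Let Assumptions 1 and 2 hold, and let $P$ be balanced. Suppose $Q_n\in\mathcal P_n$ satisfies $M(Q_n)-M(P)=\Delta_n^+-o(\varepsilon_n)$.

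(a) On any open subinterval of $I$ where $W>0$ almost everywhere, the distance from $\nu_n^x$ to the set of lattices tends to zero in $P$-measure.

(b) On any open subinterval of $I$ where $W<0$ almost everywhere, $\nu_n^x$ tends to Lebesgue measure in $P$-measure.

(c) At a kink $t$, the measure $\nu_n^t$ tends to the lattice $\mathbb Z$ if $J_t<0$, and to $\frac12+\mathbb Z$ if $J_t>0$.

For the best case, reverse the signs of $W$ and $J_t$.

When $U'>0$, the sign of $\varphi''$ alone decides between scenarios and diffuse mass. The spacing and masses of the scenarios depend on neither $U$ nor $\varphi$.

### 3.3. Extreme values under distortions with atoms

**Theorem 3 (Named percentiles).** Let Assumption 1 hold. Let $\varphi=\varphi_c+\sum_{j=1}^N\omega_j\mathbf 1_{[\alpha_j,1]}$ with $\omega_j>0$ and distinct $\alpha_j\in(0,1)$. Suppose $U$ and $\varphi_c$ are nondecreasing and Lipschitz, with derivatives of bounded variation. Then, with $t_j=F^{-1}(\alpha_j)$,

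$$
\Delta_n^\pm=\frac12\sum_{j=1}^N\omega_j\,U'(t_j\pm)\,h_n(t_j)+o\Big(\max_jh_n(t_j)\Big)+O(\varepsilon_n).
$$

The last term is absent when $\varphi_c=0$.

For a balanced law, an atom at which the utility has positive slope costs order $\sqrt{\varepsilon_n}$. It thus dominates every term of Theorem 1.

## 4. Closed-form examples and an application

### 4.1. Closed-form examples

**Corollary 1 (Explicit rates).** Let Assumption 1 hold.

(a) If $I=(a,b)$ and $f$ are bounded, then

$$
h_n(x)\sim\frac{2\pi\sqrt{(x-a)(b-x)}}{n},\qquad n^2\delta_n(x)\to\frac{\pi^2}{2}(x-a)(b-x)f(x).
$$

(b) If $P$ is standard normal, then

$$
h_n(x)\sim\pi\sqrt{2/n},\qquad n\,\delta_n(x)\to\frac{\pi^2}{4}f(x).
$$

In both cases $P$ is balanced. Under Assumption 2, $n^2\Delta_n^\pm$ in case (a) and $n\Delta_n^\pm$ in case (b) converge to the main terms of (4), with $\delta_n$ replaced by the stated limit.

#### Example 1: Scarf bound with a range value-at-risk distortion

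Take $U(x)=(x-a)_+$ and $\varphi'=\mathbf 1_{(\alpha,\beta]}/(\beta-\alpha)$, with $0<\alpha<F(a)<\beta<1$. Li et al. (2026) solve this case for two moments. For every law satisfying Assumption 1, Theorem 1 gives

$$
\Delta_n^+\sim\frac{\delta_n(a)+2\delta_n(F^{-1}(\beta))}{3(\beta-\alpha)},\qquad
\Delta_n^-\sim\frac{2\delta_n(a)+\delta_n(F^{-1}(\beta))}{3(\beta-\alpha)}.
$$

The rate depends strongly on the tails. For $f(x)=\frac12\operatorname{sech}(\pi x/2)$, the recurrence is $xp_k=(k+1)p_{k+1}+kp_{k-1}$. Wallis's formula gives $p_{2j}(0)^2\sim1/(\pi j)$, so $\delta_n(0)\sim\pi^2/(4\log^2n)$. The corresponding orders are $n^{-2}$ for bounded demand and $n^{-1}$ for normal demand.

#### Example 2: Inverse-S weighting

Let $P$ be uniform on $(0,1)$, $U(x)=x$ and $\varphi(u)=2u-3u^2+2u^3$. Then $W(x)=6-12x$, and

$$
\Delta_n^+\sim\Delta_n^-\sim\frac{\pi^2}{6n^2}\int_0^{1/2}(6-12x)\,x(1-x)\,dx=\frac{\pi^2}{32n^2}.
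$$

The worst case is a lattice below the median and is diffuse above it. In the best case the two regions are exchanged.

#### Example 3: Percentile service credits

In the capacity model of Li et al. (2026), a tiered credit $U$ is charged on finitely many percentiles of the load. For a standard normal load, Theorem 3 gives

$$
\sqrt n\,\Delta_n^+\to\frac{\pi}{\sqrt2}\sum_j\omega_jU'(t_j+).
$$

With two moments, those authors find a gain from bounding the percentiles jointly. With many moments this gain vanishes to leading order, because one law pushes every percentile to its own limit.

### 4.2. Application: which statistics to collect

One expectation determines an expected utility. When the distortion is curved, no finite list of expectations determines the DU. The next result quantifies this.

**Proposition 2 (Best choice of statistics).** Let Assumptions 1 and 2 hold, with $I$ and $f$ bounded, $U\in C^2(\bar I)$ and $\varphi\in C^2[0,1]$. Put $\Lambda=\big(\int_I(W_+f^2)^{1/3}dx\big)^3$.

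(a) If the $n$ moments are replaced by the expectations of any $n$ integrable functions, the worst-case premium is at least $(\Lambda-o(1))/(24n^2)$. The $o(1)$ does not depend on the functions.

(b) For each $\eta>0$ there is an increasing function $\tau$ such that, given the first $n$ moments of $\tau(X)$, the worst-case premium is at most $(\Lambda+\eta)/(6n^2)$ for large $n$.

The transform is $\tau=-\cos(\pi G)$, where $G$ is a distribution function with density nearly proportional to $(W_+f^2)^{1/3}$. This is the cube-root rule of scalar quantization (Panter and Dite 1951). Up to an arbitrarily small loss, $2n$ such moments are asymptotically as informative as any $n$ statistics.

## 5. Conclusion

With many moments, the nonconvex problem (1) reduces to the classical stop-loss bounds through the weights $0$, $1/3$ and $1$. The same analysis locates the discrete and diffuse parts of the extreme-case laws.

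The formulas give leading terms, and we have not bounded the remainders at a given $n$. Lemma 1 and Proposition 1 supply the finite-$n$ guarantee. Coincident kinks and singular continuous curvature are not covered.

## Appendix A. Laws with many common moments at small scale

Let $S_Q(z)=\int(t-z)^{-1}dQ(t)$ and $q_k(z)=\int\frac{p_k(t)-p_k(z)}{t-z}\,dP(t)$. We use four classical facts (Akhiezer 1965, Chapters 1–2).

**(F1)** We have $\lambda_n(x)=\min\{\int p^2dP:\deg p\le m,\ p(x)=1\}$. If $P$ is determined by its moments, then $\lambda_n(x)\downarrow P(\{x\})$. Under Assumption 1, Dini's theorem gives $\lambda_n\to0$ locally uniformly. This is our only use of determinacy.

**(F2)** For $Q\in\mathcal P_n$ and $\operatorname{Im}z>0$, Bessel's inequality in $L^2(Q)$ gives

$$
\sum_{k=0}^m|S_Q(z)p_k(z)+q_k(z)|^2\le\frac{\operatorname{Im}S_Q(z)}{\operatorname{Im}z},
$$

with equality if $Q$ consists of $m+1$ atoms. This confines $S_Q(z)$ to a disc of diameter $1/(K_n(z)\operatorname{Im}z)$.

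**(F3)** If $p_m(y)\ne0$, some law in $\mathcal P_{2m}$ consists of $m+1$ atoms, one of them at $y$. The Gauss rule, with atoms at the zeros of $p_{m+1}$, lies in $\mathcal P_{2m+1}$. In these laws an atom at $x$ has mass $\lambda_n(x)$.

**(F4)** Any combination $u_k=Ap_k+Bq_k$ with constant coefficients satisfies the variation-of-constants formula

$$
u_k(z)=u_k(x)+(z-x)\sum_{j<k}\big(q_k(x)p_j(x)-p_k(x)q_j(x)\big)u_j(z).
$$

In Lemmas A.1–A.3, $n$ runs through an arbitrary infinite set, $x_n\to x\in I$ and $Q_n\in\mathcal P_n$. We abbreviate $\lambda=\lambda_n(x_n)$ and $h=h_n(x_n)$. An asymptotic bound that holds along a subsequence of every such sequence holds uniformly over $\mathcal P_n$ and over compact subsets of $I$.

### A.1. The local limit

**Lemma A.1.**

(a) Locally uniformly in $\zeta\in\mathbb C$,

$$
\lambda K_n(x_n+h\zeta)\to\frac{\sinh(2\pi\operatorname{Im}\zeta)}{2\pi\operatorname{Im}\zeta}.
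$$

Also $\lambda_n'(x_n)\to0$.

(b) Along a subsequence, locally uniformly for $\operatorname{Im}\zeta>0$,

$$
\operatorname{Im}S_{Q_n}(x_n+h\zeta)\to\pi f(x)\operatorname{Re}\frac{1-w(\zeta)}{1+w(\zeta)},
$$

where $w$ is analytic and $|w(\zeta)|\le e^{-2\pi\operatorname{Im}\zeta}$. Equality holds everywhere if each $Q_n$ consists of $m+1$ atoms.

*Proof. Step 1: the scale.* For $r>0$, put

$$
\sigma=S_P(x_n+ir),\qquad c_k=\Big(\frac r{2\operatorname{Im}\sigma}\Big)^{1/2}\big(\sigma p_k(x_n)+q_k(x_n)\big).
$$

All sums run over $0\le k\le m$. We have

$$
\sum(\operatorname{Im}c_k)^2=\frac{r\operatorname{Im}\sigma}{2\lambda}.\tag{A.1}
$$

By continuity of $f$, $\operatorname{Im}S_P(z)\to\pi f(x)$ as $z\to x$ in the upper half-plane. So at $r=3h$, the sum $\sum|c_k|^2$ exceeds $\pi$ for large $n$. For fixed $n$ and $r\downarrow0$, we have $\operatorname{Im}\sigma\to\pi f(x_n)$ and $\sigma=O(\log(1/r))$, so the sum tends to zero. Choose $r=r_n<3h$ with $\sum|c_k|^2=\pi$.

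*Step 2: the transfer matrix.* Write $g^\#(\zeta)=\overline{g(\bar\zeta)}$, and define

$$
N_k=\begin{pmatrix}|c_k|^2&\bar c_k^{\,2}\\-c_k^2&-|c_k|^2\end{pmatrix},\qquad
\begin{pmatrix}A_n&B_n^\#\\B_n&A_n^\#\end{pmatrix}=(\mathrm{Id}+i\zeta N_m)\cdots(\mathrm{Id}+i\zeta N_0).
$$

This product has determinant $1$ and norm at most $e^{2\pi|\zeta|}$. It is the identity at $\zeta=0$, and $A_n'(0)=i\pi$, $B_n'(0)=-i\sum c_k^2$.

Fix $(\alpha_0,\beta_0)\in\mathbb C^2$, and put $(\alpha_{k+1},\beta_{k+1})^\top=(\mathrm{Id}+i\zeta N_k)(\alpha_k,\beta_k)^\top$. Let $z=x_n+r\zeta$ and $u_k=\alpha_0(\sigma p_k+q_k)+\beta_0(\bar\sigma p_k+q_k)$. Since

$$
r\,(q_kp_j-p_kq_j)(x_n)=i(\bar c_jc_k-c_j\bar c_k),
$$

induction with (F4) gives $c_k\alpha_k+\bar c_k\beta_k=\big(r/(2\operatorname{Im}\sigma)\big)^{1/2}u_k(z)$. Step $k$ of the recursion lowers $|\alpha_k|^2-|\beta_k|^2$ by $2\operatorname{Im}\zeta\,|c_k\alpha_k+\bar c_k\beta_k|^2$. Therefore

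$$
|\alpha_{m+1}|^2-|\beta_{m+1}|^2=|\alpha_0|^2-|\beta_0|^2-\frac{\operatorname{Im}z}{\operatorname{Im}\sigma}\sum|u_k(z)|^2.\tag{A.2}
$$

For $Q\in\mathcal P_n$ and $\operatorname{Im}\zeta>0$, put $w_Q=(\sigma-S_Q(z))/(S_Q(z)-\bar\sigma)$. Then $|w_Q|<1$ and

$$
\operatorname{Im}S_Q(z)=\operatorname{Im}\sigma\,\frac{1-|w_Q|^2}{|1+w_Q|^2}.\tag{A.3}
$$

For $(\alpha_0,\beta_0)=(1,w_Q)$ we have $u_k(z)=(1+w_Q)\big(S_Q(z)p_k(z)+q_k(z)\big)$. By (A.2) and (A.3), the inequality in (F2) is equivalent to

$$
|B_n+A_n^\#w_Q|\le|A_n+B_n^\#w_Q|,\tag{A.4}
$$

with the same equality case.

*Step 3: the limit.* By Montel's theorem, along a subsequence $A_n$ and $B_n$ converge to entire functions $A$ and $B$. The function $S_P(x_n+r\zeta)-\sigma$ vanishes at $\zeta=i$, and its imaginary part tends to zero locally uniformly in the upper half-plane. Hence $w_P\to0$, and (A.4) gives $|B|\le|A|$ there.

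In the closed lower half-plane, (A.2) with $(\alpha_0,\beta_0)=(1,0)$ gives the same inequality. The determinant is $1$, so $A$ has no zeros. By Liouville's theorem, $B/A$ is constant, and thus $B=0$. Since $A$ is zero-free and of exponential type, with $A(0)=1$ and $A'(0)=i\pi$, we get $A=e^{i\pi\zeta}$.

*Step 4: conclusions.* From $B'(0)=0$ we get $\sum c_k^2\to0$, so $\sum(\operatorname{Im}c_k)^2\to\pi/2$. By (A.1), $r/h\to1$. Part (b) now follows from (A.3) and (A.4), taking $w$ to be a limit of $w_{Q_n}$.

For (a), apply (A.2) with $(\alpha_0,\beta_0)=(1,-1)$:

$$
4r\operatorname{Im}\sigma\,\operatorname{Im}\zeta\;K_n(x_n+r\zeta)=|B_n-A_n^\#|^2-|A_n-B_n^\#|^2\to2\sinh(2\pi\operatorname{Im}\zeta).
$$

All real partial derivatives also converge locally uniformly. We may therefore divide by $\operatorname{Im}\zeta$, which gives the first claim. Differentiating along the real axis then gives $r^2K_n'(x_n)\to0$, which is the second. ∎

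Thus $\lambda_n'\to0$ locally uniformly on $I$. In particular, $\lambda_n$ and $h_n$ *vary slowly*: their values at $x_n+sh$ are asymptotic to $\lambda$ and $h$, locally uniformly in $s$.

### A.2. Profiles

A *profile* is a locally uniform subsequential limit of

$$
\ell_n(s)=\frac{L_{Q_n}(x_n+sh)}{\lambda h}.
$$

Let $b(s)=\frac12\{s\}(1-\{s\})-\frac1{12}$, where $\{s\}$ is the fractional part. This function has mean zero, minimum $b(0)=-\frac1{12}$ and maximum $b(\frac12)=\frac1{24}$. The measure $b''+ds$ is the lattice $\mathbb Z$, and $\int_0^1b'^2=\frac1{12}$.

**Lemma A.2.** Every sequence has a profile. Along the corresponding subsequence, $\nu_n^{x_n}$ converges vaguely to $\nu=\ell''+ds$. Each profile $\ell$ has the following properties.

(a) It satisfies $-\frac1{12}\le\ell\le\frac1{24}$ and $|\ell'|\le\frac12$. It has a bounded primitive, and is therefore determined by $\nu$.

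(b) If $\ell(\theta)=-\frac1{12}$, then $\ell=b(\cdot-\theta)$. If $\ell(\theta)=\frac1{24}$, then $\ell=b(\cdot-\theta-\frac12)$.

(c) If each $Q_n$ consists of $m+1$ atoms, then $\ell$ is a translate of $b$.

Moreover, let $H_Q(x)=-\frac12\int(t-x)_+^2\,d(Q-P)(t)$, so that $H_Q'=L_Q$. Uniformly over $Q\in\mathcal P_n$ and compact subsets of $I$,

$$
-\tfrac1{12}-o(1)\le\frac{L_Q}{\lambda_nh_n}\le\tfrac1{24}+o(1),\qquad |D_Q|\le\big(\tfrac12+o(1)\big)\lambda_n,\qquad H_Q=O(\lambda_nh_n^2).\tag{A.5}
$$

*Proof.* Use $|u|=\frac2\pi\int_0^\infty\frac{u^2}{u^2+y^2}\,dy$ and the equality of the first two moments. This gives, for every real $x$,

$$
L_Q(x)=-\frac1\pi\int_0^\infty y\operatorname{Im}(S_Q-S_P)(x+iy)\,dy,\qquad
H_Q(x)=\frac1{2\pi}\int_0^\infty y^2\operatorname{Re}(S_Q-S_P)(x+iy)\,dy.\tag{A.6}
$$

The $p_k$ have real zeros, so $K_n(x_n+iy)$ is a polynomial in $y^2$ with nonnegative coefficients. Its logarithm is therefore nondecreasing and convex in $\log y$. By Lemma A.1(a), the ratio of its values at $y=2h$ and $y=h$ tends to $\cosh2\pi>16$. Hence, for large $n$,

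$$
\lambda K_n(x_n+ihy)\ge\max\big(1,y^4/16\big)\quad\text{for all }y>0.
$$

With (F2), this gives $|H_{Q_n}(x_n)|\le C\lambda h^2$ for an absolute constant $C$. It also justifies dominated convergence in the first integral of (A.6). With $w$ as in Lemma A.1(b),

$$
\ell_n(0)\to\int_0^\infty y\operatorname{Re}\frac{2w(iy)}{1+w(iy)}\,dy.
$$

Since $|w(iy)|\le e^{-2\pi y}$, this limit lies between

$$
-\int_0^\infty\frac{2y\,dy}{e^{2\pi y}-1}=-\frac1{12}\qquad\text{and}\qquad\int_0^\infty\frac{2y\,dy}{e^{2\pi y}+1}=\frac1{24}.
$$

By the identity theorem, the lower value forces $w=-e^{2\pi i\zeta}$ and the upper value forces $w=e^{2\pi i\zeta}$. The first and third bounds in (A.5) follow.

Next,

$$
\ell_n''=\nu_n^{x_n}-\frac{f(x_n+sh)}{f(x_n)}\,ds.
$$

On each bounded interval, the functions $\ell_n+s^2$ are eventually convex and uniformly bounded. Hence profiles exist and the measures converge vaguely. The one-sided derivatives of $\ell_n$ are locally bounded, and their limit points lie between the one-sided derivatives of $\ell$.

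Slow variation gives the bounds on $\ell$ and on its primitive. The function $\ell+s^2/2$ is convex. So if $d$ is a one-sided derivative of $\ell$ at $s$, then $d^2/2\le\ell(s+d)-\ell(s)\le\frac18$. This gives $|\ell'|\le\frac12$ and the second bound in (A.5). Two profiles with the same $\nu$ differ by an affine function with a bounded primitive, which must be zero. This proves (a).

Finally, suppose $w=-e^{2\pi i(\zeta-\theta)}$ with $\theta$ real. Then Lemma A.1(b) reads

$$
\int\operatorname{Im}\frac1{s-\zeta}\,d\nu_n^{x_n}(s)\to-\pi\operatorname{Im}\cot\pi(\zeta-\theta)=\sum_{k\in\mathbb Z}\operatorname{Im}\frac1{\theta+k-\zeta}.
$$

Convergence of Poisson integrals implies vague convergence, so $\nu$ is the lattice $\theta+\mathbb Z$ and $\ell=b(\cdot-\theta)$. Part (b) follows after recentering at $x_n+\theta h$. In case (c), the analytic function $we^{-2\pi i\zeta}$ has modulus one. It is therefore constant, and the same conclusion holds. ∎

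### A.3. Gluing lattices without changing the moments

**Lemma A.3.** Let $\chi_1,\dots,\chi_N\ge0$ be continuous and compactly supported, with $\sum_j\chi_j\le1$. Let $\eta>0$, and let the points $y_{j,n}$ lie in a compact subset of $I$. There are laws $Q_n\in\mathcal P_n$ such that every profile at any $x_n\to x\in I$ has the form

$$
\ell=\sum_j\rho_j\,b(\cdot-\theta_j),\qquad\sum_j|\rho_j-\chi_j(x)|\le\eta.
$$

One may take $\theta_j=\lim(y_{j,n}-x_n)/h$ whenever this limit exists and is finite.

*Proof.* Consider the functions $R(x)/(1+x^2)^k$, where $k\ge0$ and $R$ is a polynomial of degree at most $2k$. By the Stone–Weierstrass theorem they are dense in $C(\mathbb R\cup\{\infty\})$. Approximate $(1-\eta')\chi_j+\eta'/(2N)$ within $\eta'/(2N)$, for a small $\eta'>0$. This yields functions $\rho_j=R_j/(1+x^2)^k$, with a common $k$, such that on $\mathbb R$

$$
\rho_j\ge0,\qquad\sum_j\rho_j\le1,\qquad\sum_j|\rho_j-\chi_j|\le\eta.
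$$

Let $d\tilde P=Z^{-1}(1+x^2)^{-k}dP$ be a probability law. By (F1), its Christoffel functions tend to zero, so Lemmas A.1 and A.2 apply to it. Let $\tilde h$ be its resolution at $x_n$ for $2(m+k+1)$ moments.

By (F3), there is a law $\tilde G_j$ that matches those moments and consists of $m+k+2$ atoms, one of them arbitrarily close to $y_{j,n}$. We take this distance to be $o(h_n(y_{j,n}))$. Put

$$
G_j=Z(1+x^2)^k\tilde G_j,\qquad Q_n=\Big(1-\sum_j\rho_j\Big)P+\sum_j\rho_jG_j.
$$

If $\deg p\le n$, then $\int p\rho_j\,dG_j=Z\int pR_j\,d\tilde G_j=\int p\rho_j\,dP$. Hence $Q_n\in\mathcal P_n$. Likewise $G_j\in\mathcal P_n$.

By Lemma A.2(c), near $x_n$ the law $G_j$ is asymptotically a lattice with spacing $\tilde h$ and masses $f(x)\tilde h$. It remains to show that $\tilde h/h\to1$.

Let $G$ be the Gauss rule on the zeros of $p_{m+1}$. Each of the $m$ open gaps $(z,z')$ between consecutive zeros contains an atom of $G_j$. Otherwise the polynomial $p_{m+1}^2(t)/((t-z)(t-z'))$ would be nonnegative on the support of $G_j$. It has degree $2m$ and integral zero by orthogonality. So $G_j$ would be carried by the $m+1$ zeros, which is impossible.

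Since $G_j$ has only $m+k+2$ atoms, the numbers of atoms of $G$ and $G_j$ in any interval differ by at most $k+3$. Apply this to $[x_n,x_n+sh_*]$, where $h_*=\min(h,\tilde h)$ and $s$ is fixed. By Lemma A.2(c), (F3) and slow variation, the two counts are $sh_*/h+O(1)$ and $sh_*/\tilde h+O(1)$ for large $n$, with absolute constants. As $s$ is arbitrary, $\tilde h/h\to1$.

Every vague limit of the magnifications of $Q_n$ is therefore $(1-\sum_j\rho_j(x))\,ds$ plus lattices $\theta_j+\mathbb Z$ with weights $\rho_j(x)$. The prescribed atom fixes $\theta_j$, and Lemma A.2(a) identifies the profile. ∎

*Proof of Proposition 1.* Since $\lambda_nh_n=\lambda_n^2/f$, the asymptotic bounds on $L_Q$ are in (A.5). To approach them at $x_n\to x$, use Lemma A.3 with $N=1$, $\chi_1(x)=1$, and $y_{1,n}=x_n$ or $x_n+h/2$. Then let $\eta\downarrow0$. The finite-$n$ bound follows by subtracting (A.6) for two laws and using the diameter in (F2). ∎

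In particular, $\lambda_n^2=O(\varepsilon_n)$ on compact subsets of $I$.

### A.4. The mean-square inequality

**Lemma A.4.** The following hold uniformly over $Q\in\mathcal P_n$.

(a) If $g$ is bounded and measurable with compact support in $I$, then $\int gL_Q\,dx=o(\varepsilon_n)$.

(b) If $0\le\chi\in C_c^1(I)$, then

$$
\int\chi\Big(\frac{\lambda_n^2}{12}-D_Q^2\Big)dx=\int\chi\Big(L_Q+\frac{\lambda_nh_n}{12}\Big)dQ+o(\varepsilon_n)\ \ge\ -o(\varepsilon_n).\tag{A.7}
$$

*Proof.* (a) For $g\in C_c^1(I)$, we have $\int gL_Q=-\int g'H_Q=o(\varepsilon_n)$ by (A.5). The general case follows by approximation in $L^1$, because $|L_Q|\le\varepsilon_n$.

(b) Integration by parts gives

$$
\int\chi D_Q^2\,dx=-\int\chi L_Q\,dQ+\int\chi fL_Q\,dx-\int\chi'L_QD_Q\,dx.
$$

The last two terms are $o(\varepsilon_n)$, by (a) and (A.5). For $g\in C_c^1(I)$,

$$
\int g\lambda_n^2\,d(Q-P)=-\int D_Q\big(g'\lambda_n^2+2g\lambda_n\lambda_n'\big)\,dx=o(\varepsilon_n),
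$$

because $\lambda_n$ and $\lambda_n'$ tend to zero. Uniform approximation extends this to $g=\chi/f$. Hence $\int\chi\lambda_nh_n\,dQ=\int\chi\lambda_n^2\,dx+o(\varepsilon_n)$, which proves the identity in (A.7). The inequality follows from (A.5) and the positivity of $Q$. ∎

## Appendix B. Proofs of the main results

### B.1. Proof of Lemma 1

We have $M(Q)=\int U\,d(\varphi\circ F_Q)$, and so

$$
M(Q)-M(P)=\Phi(Q):=-\int U'\,\big[\varphi(F_Q)-\varphi(F)\big]\,dx=-\int_0^1\!\!\int U'\varphi'(F+\theta D_Q)\,D_Q\,dx\,d\theta.
$$

The function $F+\theta D_Q$ is monotone. Hence $U'\varphi'(F+\theta D_Q)$ has variation at most $\|U'\|\,\|\varphi'\|$. Integrate by parts, using $D_Q=L_Q'$, $L_Q(\pm\infty)=0$ and $|L_Q|\le\varepsilon_n$. ∎

The expression $\Phi$ is bilinear in $(U,\varphi)$, and this bound uses neither monotonicity nor normalization of $\varphi$.

### B.2. A limit formula

For $t\in I$ and $\alpha=F(t)$, consider

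$$
V_Q(x)=L_Q(x)+\int_t^x(F-\alpha)=L_Q(t)+\int_t^x(F_Q-\alpha).
$$

This convex function is minimized at the $\alpha$-quantiles of $Q$. By (A.5), they lie within $2h_n(t)$ of $t$ for large $n$. Along a subsequence with profile $\ell$ at $t$, locally uniformly in $s$,

$$
\frac{V_{Q_n}(t+sh_n(t))}{\lambda_n(t)h_n(t)}\to\ell(s)+\frac{s^2}2.\tag{B.1}
$$

Put $c_Q(t)=L_Q(t)$ at a utility kink and $c_Q(t)=\min V_Q$ at a distortion kink. The limit of $c_{Q_n}(t)/(\lambda_n(t)h_n(t))$ is then $\ell(0)$ or $\min_s(\ell(s)+s^2/2)$, respectively.

In both cases Lemma A.2 shows that this limit lies in $[-\frac1{12},\frac1{24}]$, and that

$$
\text{it equals }-\tfrac1{12}\text{ exactly when }\ell=b,\qquad\text{it equals }\tfrac1{24}\text{ exactly when }\ell=b(\cdot-\tfrac12).\tag{B.2}
$$

For the second statement, note that $b(s-\frac12)+s^2/2$ is convex and equals $\frac1{24}$ on $|s|\le\frac12$.

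Given $Q_n\in\mathcal P_n$, a diagonal argument provides a subsequence along which

- $\delta_n/\varepsilon_n\to\bar\delta$ weak-star in $L^\infty(I)$;
- $D_{Q_n}^2/(f\varepsilon_n)\to v$ weak-star on each compact subset of $I$;
- $\delta_n(t)/\varepsilon_n\to\bar\delta_t$ and $c_{Q_n}(t)/\varepsilon_n\to c_t$ at every kink.

**Lemma B.1.** Along such a subsequence,

$$
0\le v\le\tfrac23\bar\delta,\qquad-\tfrac23\bar\delta_t\le c_t\le\tfrac13\bar\delta_t,\tag{B.3}
$$

and

$$
\frac{\Phi(Q_n)}{\varepsilon_n}\to\frac12\int Wv\,dP+\sum_tJ_tc_t.\tag{B.4}
$$

*Proof.* The bounds (B.3) follow from (A.7), the preceding discussion, and $\lambda_nh_n\sim8\delta_n$.

We first prove (B.4) when there are finitely many kinks and $U''$, $\varphi''$ are smooth with compact supports in $I$ and $(0,1)$. Write $Q=Q_n$ and $D=D_Q$. By (A.5) and monotonicity of distribution functions, $D\to0$ uniformly on $\mathbb R$. Decompose

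$$
\Phi(Q)=-\int U'\varphi'(F)\,D\,dx-\int U'R\,dx,\qquad R=\varphi(F+D)-\varphi(F)-\varphi'(F)D.
$$

Integration by parts, (3) and Lemma A.4(a) show that the first term is $\sum_tJ_tL_Q(t)+o(\varepsilon_n)$.

The smooth part of $\varphi$ contributes $\frac12\varphi''(F)D^2+O(|D|^3)$ to $R$. For large $n$ this contribution vanishes outside a fixed compact subset of $I$. It therefore adds $\frac12\int WD^2dx+o(\varepsilon_n)$ to $\Phi$.

A jump $\gamma$ of $\varphi'$ at $\alpha=F(t)$ contributes $\gamma R_t$ to $R$, where

$$
R_t=(F_Q-\alpha)_+\mathbf 1_{\{x<t\}}+(\alpha-F_Q)_+\mathbf 1_{\{x>t\}}.
$$

This nonnegative function is supported within $2h_n(t)$ of $t$. Its integral is $L_Q(t)-\min V_Q=O(\varepsilon_n)$. Since $U'$ is continuous at $t$ and $J_t=\gamma U'(t)$, the jump adds $J_t\big(c_Q(t)-L_Q(t)\big)+o(\varepsilon_n)$ to $\Phi$. Altogether,

$$
\Phi(Q)=\frac12\int WD^2\,dx+\sum_tJ_tc_Q(t)+o(\varepsilon_n),\tag{B.5}
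$$

which gives (B.4).

In general, keep finitely many of the jumps, and approximate $U''$ and $\varphi''$ in $L^1$ by smooth functions with the required supports. This approximates $U'$ and $\varphi'$ in the norm $\|\cdot\|$. By Lemma 1 and bilinearity, the left side of (B.4) is continuous in this norm, uniformly in $n$. So is the right side, because $|v|,|c_t|\le1$. Passing to the limit proves (B.4). ∎

### B.3. Proof of Theorem 1

Replacing $U$ by $-U$ exchanges the two formulas, so we treat $\Delta_n^+$. Along any subsequence as above, the main term of (4) divided by $\varepsilon_n$ tends to

$$
\frac13\int W_+\bar\delta\,dP+\sum_t\frac{(J_t)_++2(J_t)_-}{3}\,\bar\delta_t.\tag{B.6}
$$

By (B.3), the limit in (B.4) is at most (B.6). Applying this to nearly optimal $Q_n$ proves the upper bound.

For the lower bound, fix $\eta>0$. Choose a finite set $T$ of kinks, and compact sets $A_\pm\subset\{x\in I:\pm W(x)>0\}\setminus T$, such that

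$$
\int_{I\setminus(A_+\cup A_-)}|W|\,dP+\sum_{t\notin T}|J_t|\le\eta.
$$

Choose cutoffs $\chi_+$ and $\chi_t$, $t\in T$, with disjoint compact supports. Let $\chi_+$ equal one near $A_+$, let $\chi_t$ equal one near $t$, and let all of them vanish near $A_-$. Apply Lemma A.3. For $\chi_t$, prescribe the point $t$ if $J_t<0$ and the point $t+h_n(t)/2$ otherwise. For $\chi_+$, prescribe any fixed point of $I$.

The resulting laws $Q_n$ behave as follows.

- Near $A_+$, every profile has $\ell'$ within $\eta/2$ of a translate of $b'$. Hence $\int_x^{x+h_n(x)}D_{Q_n}^2\ge(\frac1{12}-\eta)\lambda_n(x)^2h_n(x)$ there for large $n$. Tiling any subinterval by consecutive intervals of this form, and using slow variation, gives $v\ge(1-12\eta)\frac23\bar\delta$ almost everywhere on $A_+$.
- Near $A_-$, every profile has $|\ell'|\le\eta/2$. So $v=O(\eta)$ on $A_-$.
- At $t\in T$, every profile is uniformly within $\eta$ of the prescribed translate of $b$. By (B.2), $c_t$ is within $O(\eta)$ of the endpoint in (B.3) that maximizes $J_tc_t$.

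So (B.4) falls short of (B.6) by at most $C\eta$, where $C$ depends only on $U$ and $\varphi$. Letting $\eta\downarrow0$ proves (4).

For piecewise linear pairs, (B.5) has neither an integral nor an error term once $n$ is large. The bounds on $c_Q(t)$ and the construction above hold relative to $\delta_n(t)$ at each kink separately. This gives the stated error. ∎

### B.4. Proof of Theorem 2

It suffices to prove each claim along a further subsequence of any given subsequence. Near-optimality forces (B.4) to equal (B.6). Therefore $v=\frac23\bar\delta$ almost everywhere on $\{W>0\}$, and $v=0$ almost everywhere on $\{W<0\}$. Also, $c_t$ is the favorable endpoint in (B.3) whenever $J_t\ne0$. Balance gives $\bar\delta_t>0$, so (c) follows from (B.2).

For (a), take $\chi$ supported in the given interval. The left side of (A.7) is $o(\varepsilon_n)$, and the integrand on the right is at least $-o(\varepsilon_n)$. By balance,

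$$
g_n:=\Big|\frac{L_{Q_n}}{\lambda_nh_n}+\frac1{12}\Big|
$$

has $Q_n$-integral tending to zero on compact subsets of the interval. Fubini's theorem and slow variation show that

$$
x\mapsto\frac1{\lambda_n(x)}\int_{|t-x|<2h_n(x)}g_n(t)\,dQ_n(t)
$$

tends to zero locally in $L^1$. Along a subsequence it tends to zero almost everywhere.

At such a point $x$, every profile satisfies $\int_{(-2,2)}|\ell+\frac1{12}|\,d\nu=0$. Since $|\ell'|\le\frac12$, we have $\nu((-2,2))\ge3$. So $\ell$ takes the value $-\frac1{12}$, and Lemma A.2(b) shows that $\nu$ is a lattice.

For (b), $v=0$ and balance give $D_{Q_n}/\lambda_n\to0$ locally in $L^2$. Apply the same argument to the averages of $D_{Q_n}^2/\lambda_n^2$ over $|t-x|<jh_n(x)$, for $j=1,2,\dots$. Along a subsequence, for almost every $x$, every profile has $\ell'=0$. Hence $\nu=ds$. ∎

### B.5. Proof of Theorem 3

By the proof of Lemma 1, $\varphi_c$ contributes $O(\varepsilon_n)$. By (B.1), every limit $s$ of $(F_{Q_n}^{-1}(\alpha_j)-t_j)/h_n(t_j)$ minimizes $\ell(s)+s^2/2$ for some profile $\ell$. Thus $s^2/2\le\ell(0)-\ell(s)\le\frac18$, that is, $|s|\le\frac12$. A one-sided expansion of $U$ gives the upper bounds.

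Fix $|\theta|<\frac12$. Apply Lemma A.3 with disjoint cutoffs equal to one near the $t_j$, and with $y_{j,n}=t_j+\theta h_n(t_j)$. The function $b(s-\theta)+s^2/2$ has slope $\theta-\frac12<0$ just left of $\theta$ and slope $\theta+\frac12>0$ just right of it.

For small $\eta$, the convex function $\ell(s)+s^2/2$ has slopes of the same signs, so $\theta$ is its unique minimizer. Hence

$$
F_{Q_n}^{-1}(\alpha_j)=t_j+(\theta+o(1))h_n(t_j)
$$

for all $j$ simultaneously. Let $\theta\to\pm\frac12$. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Corollary 1

For a density that is continuous and positive on $(-1,1)$ and zero elsewhere, $m\lambda_n(x)\to\pi\sqrt{1-x^2}\,f(x)$ locally uniformly (Máté et al. 1991; see also Lubinsky 2009). An affine change of variable gives $h_n$ in case (a).

For the normal law, locally uniformly in $x$ (Szegő 1975, Section 8.22),

$$
\pi\sqrt k\,f(x)p_k(x)^2=\cos^2\big(x\sqrt{k+1/2}-k\pi/2\big)+o(1).
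$$

Summing consecutive pairs gives $fK_n\sim\sqrt m/\pi$, and hence $h_n$ in case (b). The limits of $\delta_n$ follow from Proposition 1.

It remains to show that $\varepsilon_n$ is $O(n^{-2})$ in case (a) and $O(n^{-1})$ in case (b). Balance then follows, and dominated convergence applies in (4). We use a second-order form of Esseen's smoothing argument. By monotonicity we may take $n$ even.

Let $f\le\bar f$, and put $T=n/(2e\|X\|_{L^n(P)})$. Then $T$ has order $n$ in case (a) and $\sqrt n$ in case (b). By Taylor's theorem, the characteristic functions of $Q\in\mathcal P_n$ and $P$ differ at $\xi$ by at most $2\,(|\xi|/(2T))^n$.

Let $k$ be the probability density proportional to $(\sin(x/4)/x)^4$, and let $k_T(x)=Tk(Tx)$. The Fourier transform of $k_T$ is supported in $[-T,T]$. Since $L_Q''=Q-P$, Fourier inversion gives $|L_Q*k_T|\le2^{-n}/T$.

The function $L_Q+\bar fx^2/2$ is convex. Jensen's inequality therefore gives $L_Q\le a_n$ everywhere, for some $a_n=O(T^{-2})$ independent of $Q$. For each $x$, the function

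$$
s\mapsto a_n-L_Q(x+s)+\tfrac12\bar f\,(T^{-2}-s^2)
$$

is concave and nonnegative on $|s|\le1/T$. Its value at zero is thus at most twice its mean. That mean is at most $C\big((a_n-L_Q)*k_T\big)(x)+\bar fT^{-2}=O(T^{-2})$. Hence $\varepsilon_n=O(T^{-2})$. ∎

### C.2. Proof of Proposition 2

(a) Choose short disjoint compact intervals $I_1,\dots,I_N\subset\{x\in I:W(x)>0\}$. Put

$$
W_l=\min_{x,x'\in I_l}\big(-U'(x)\varphi''(F(x'))\big)>0,\qquad f_l=\min_{I_l}f.
$$

The sum $\sum_l(W_lf_l^2)^{1/3}|I_l|$ can be made arbitrarily close to $\Lambda^{1/3}$.

By Richter (1957), the integrals of $r$ integrable functions against a finite measure can be matched by a measure with at most $r$ atoms on the same space. Apply this to the restriction of $P$ to $\bigcup_lI_l$. Use the $n$ given statistics, the $N$ indicators of the intervals, and a primitive of $U'\varphi'(F)$. Leave $P$ unchanged elsewhere, and call the resulting feasible law $Q$.

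The linear term of $\Phi(Q)$ vanishes, and $D_Q=0$ off the intervals. On $I_l$, the function $F_Q$ takes values in $F(I_l)$. Taylor's theorem gives

$$
\Phi(Q)\ge\frac12\sum_lW_l\int_{I_l}D_Q^2\,dx.
$$

Suppose $Q$ has $k_l$ atoms in $I_l$. On a subinterval of length $d$ where $F_Q$ is constant, $\int D_Q^2\ge f_l^2d^3/12$. Convexity and Hölder's inequality yield

$$
\Phi(Q)\ge\sum_l\frac{W_lf_l^2|I_l|^3}{24(k_l+1)^2}\ge\frac{\big(\sum_l(W_lf_l^2)^{1/3}|I_l|\big)^3}{24(n+2N+1)^2}.
$$

Let $n\to\infty$ and then refine the intervals.

(b) Write $I=(a,b)$ and fix a small $\eta'>0$. Choose a distribution function $G$ on $I$ with a smooth positive density satisfying

$$
\Lambda^{1/3}G'\ge(1-\eta')(W_+f^2)^{1/3}.
$$

The right side is bounded and continuous. So we may also require that $G$ be a multiple of $\sqrt{x-a}$ near $a$, and that $1-G$ be a multiple of $\sqrt{b-x}$ near $b$.

Then $\tau=-\cos(\pi G)$ is a smooth diffeomorphism from $\bar I$ onto $[-1,1]$. Extend it to $\mathbb R$ by its tangent lines. Corollary 1(a), applied to $\tau(X)$ with utility $U\circ\tau^{-1}$, shows that $n^2$ times the premium tends to

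$$
\frac{\pi^2}6\int_I\frac{W_+f^2(1-\tau^2)}{\tau'^2}\,dx=\frac16\int_I\frac{W_+f^2}{G'^2}\,dx\le\frac{\Lambda}{6(1-\eta')^2}.
$$

Taking $\eta'$ small proves the claim. ∎
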